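\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\blk}{blkdiag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\PROB}[1]{$\mathbf{P_{#1}}$}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Bilevel Linear MPC with Standard Weights: A Sharp Condition for Closed-Loop Equivalence to Centralized MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bilevel model predictive control (MPC), an upper layer steers a linear tracking MPC through an unconstrained sequence of steady-state references. Moriyasu, Amo Alonso, and Pavone proved that this cascade reproduces centralized MPC if a certain block matrix is nonsingular. Their construction uses $Nm$ reference parameters for horizon $N$ and $m$ inputs. We obtain the same closed loop without nonsingularity and with $m$ parameters. Consider a plant with $n$ states and an $m$-dimensional steady-state space, standard time-invariant weights, and $N\ge n+2$. We show that every feasible first input can be realized, for every choice of affine lower-level constraints, if and only if the state weight penalizes every eigenvector of the plant with eigenvalue one. The reference comes from one additional quadratic program, and neither the horizon bound nor the number of parameters can be lowered in general. Under the same conditions, one precomputed reference signal realizes any finite admissible nominal closed-loop trajectory. For stage-wise constraints and a convex upper level that does not depend directly on the reference, the original bilevel problem also reduces exactly to a horizon-independent number of convex programs, although it is NP-hard when $n$ is unbounded.
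\end{abstract}

\section{Introduction}

\subsection{Background}

Many control systems place an optimizing layer above a tracking model predictive controller (MPC)~\cite{Scattolini}. Hierarchical MPC (HMPC) lets this layer choose a steady-state target. Bilevel MPC lets it choose a reference sequence while anticipating the optimal response of the tracking controller. The response is usually modeled by complementarity constraints, which make the upper-level problem nonconvex. The difficulty grows when the upper layer predicts several successive executions of the lower-level MPC~\cite{JS1}, and approximations have been developed for that setting~\cite{JS2}.

Moriyasu, Amo Alonso, and Pavone~\cite{MAP} found a case in which complementarity can be dropped. Let $\bar\Gamma\in\R^{Nm\times Nm}$ be the matrix through which the reference enters the lower-level gradient, and suppose that the upper level depends on the reference only through the input. If $\bar\Gamma$ is nonsingular, a single-level reduction is exact. Under strong convexity, the cascade then coincides with centralized MPC~\cite[Thms.~1, 2, and Cor.~1]{MAP}. The extended version~\cite{MAP2} keeps this hypothesis for its equivalence theorem.

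This result has three limitations. First, nonsingularity holds for generic weights but can fail throughout a structured class, as noted in~\cite{MAP2}. For instance, it fails for the Euler-discretized double integrator with any diagonal weights. Second, all $Nm$ reference parameters are used, and they can be exponentially large in $N$ (Section~\ref{sec:ex}). Move-blocking reduces their number, but may lose performance and needs a separate stability analysis~\cite{MAP,MAP2}. Reference condensation~\cite{Arnstrom} also reduces the number, and is an approximation under constraints. Third, the closed-loop equivalence requires the upper layer to run at every sampling instant.

\subsection{Aims and Contributions}

We determine when the cascade can reproduce the centralized feedback law, and how many reference parameters this takes. Our starting point is that only the first lower-level input is applied. We work with the standard block-diagonal weights of~\cite[Example~1]{MAP}. As in~\cite{MAP}, the steady-state space has dimension $m$, and the references are neither constrained nor penalized.

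\begin{itemize}
\item \textbf{Sharp closed-loop equivalence.} We replace nonsingularity by $\ker(I-A)\cap\ker Q=\{0\}$, where $A$ is the plant matrix and $Q$ is the state weight. This holds whenever $Q\succ0$ or $(A,Q)$ is detectable. For $N\ge n+2$, it is necessary and sufficient for realizing every feasible first input under all affine constraints. A fixed blocking matrix of rank $m$ suffices, and both this rank and the horizon bound are optimal (Theorem~\ref{thm:main}).
\item \textbf{Slower and simpler upper layers.} Under the same conditions, the upper layer may run once every $T$ steps, for any $T$, without losing any admissible nominal trajectory (Theorem~\ref{thm:slow}). For Schur-stable plants with only bounded input constraints and a long enough horizon, a constant-in-horizon setpoint, updated at each step, is also sufficient (Proposition~\ref{prop:const}).
\item \textbf{Exact reduction in the singular case.} Under our kernel condition, $\bar\Gamma$ has corank at most $n$ for every horizon. For stage-wise constraints and a convex upper level, the original bilevel problem is therefore the minimum of a horizon-independent number of convex programs (Theorem~\ref{thm:union}). It is NP-hard when $n$ is unbounded (Proposition~\ref{prop:hard}).
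\end{itemize}

Several of our tools are classical. Enforcing an equality through its multiplier is Lagrangian pricing. In control, multipliers perturb references in the layered architectures of~\cite{SKM}, and a linear cost on the first MPC input is used for exploration in~\cite{GZ}. Inversion with delay, and the bound $n$ on the delay of an invertible system, are due to Sain and Massey~\cite{SM}. Enumerating small active sets is the known approach to bilevel programs with few lower-level variables~\cite{Deng,KP}. The new structural fact is that steady-state references make the system behind $\bar\Gamma$ invertible with delay under the kernel condition alone. This allows the reference to put a price on the first input and on no other.

\subsubsection*{Notation}
We write $[a;b]$ for vertical stacking, $O$ for a zero matrix, $\mathbf 1_N$ for the all-ones vector, and $\norm{x}_P^2:=x^\top Px$. Unmarked norms are Euclidean or spectral. Blocks are numbered from zero. The matrix $E_h:=[I_{hm},O]\in\R^{hm\times Nm}$ extracts the first $h$ inputs of a sequence. The rows of $C$ indexed by $\mathcal A$ form $C_{\mathcal A}$.

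\section{Bilevel MPC Formulation}

This section recalls the architecture of~\cite{MAP} and states our assumptions.

\subsection{Plant and Steady States}

The plant is $x_{k+1}=Ax_k+Bu_k$, with $x_k\in\R^n$ and $u_k\in\R^m$. The following assumption from~\cite{MAP} is in force throughout.

\begin{assumption}\label{ass:plant}
The matrix $S:=[I-A,\,-B]$ has rank $n$.
\end{assumption}

Let $Z=[Z_x;Z_u]\in\R^{(n+m)\times m}$ be a basis matrix of $\ker S$. The steady-state pairs are then the vectors $Z\theta$ with $\theta\in\R^m$.

\subsection{Control Problems}

Let $U:=[u_0;\dots;u_{N-1}]$ and $\Theta:=[\theta_0;\dots;\theta_{N-1}]$, and write $[x_1;\dots;x_N]=\bar Ax_0+\bar BU$. The pair $[x_{k+1};u_k]$ tracks $Z\theta_k$. With $\bar Z_x:=I_N\otimes Z_x$, $\bar Z_u:=I_N\otimes Z_u$, $\bar Q\succeq0$, and $\bar R\succ0$, the lower level is the quadratic program (QP)
\begin{align*}
\mathbf{P_L}:\ &\min_U F_l(U;\Theta,x_0)\ \text{ s.t. }\ U\in\cU(x_0),\\
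F_l&:=\tfrac12\norm{\bar Ax_0+\bar BU-\bar Z_x\Theta}_{\bar Q}^2+\tfrac12\norm{U-\bar Z_u\Theta}_{\bar R}^2 .
\end{align*}
Here $\cU(x_0):=\{U\mid CU\le b(x_0)\}$ with $b$ affine. When this set is nonempty, the optimizer $U_L(\Theta,x_0)$ exists and is unique. The gradient is
\begin{equation}\label{eq:grad}
\nabla_UF_l=HU+c-\bar\Gamma\Theta,
\end{equation}
where $H:=\bar B^\top\bar Q\bar B+\bar R$, $c:=\bar B^\top\bar Q\bar Ax_0$, and $\bar\Gamma:=\bar B^\top\bar Q\bar Z_x+\bar R\bar Z_u$. Let $\mathcal N(U)$ be the convex cone generated by the vectors $C_i^\top$ of the constraints active at $U$. Since the constraints are affine, no constraint qualification is needed, and a point $U\in\cU(x_0)$ satisfies
\begin{equation}\label{eq:kkt}
U=U_L(\Theta,x_0)\iff \bar\Gamma\Theta\in HU+c+\mathcal N(U).
\end{equation}

The bilevel and centralized problems are
\begin{align*}
\mathbf{P_1}:\ &\min_{\Theta,U}F_u(U;x_0)\ \text{s.t.}\ G_u(U;x_0)\le0,\ U=U_L(\Theta,x_0),\\
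\mathbf{P_3}:\ &\min_UF_u(U;x_0)\ \text{s.t.}\ G_u(U;x_0)\le0,\ U\in\cU(x_0).
\end{align*}
The reduction \PROB{2} of~\cite{MAP} adds the variable $\Theta$ and the equation $\nabla_UF_l=0$ to \PROB{3}. We denote the infimum of \PROB{i} by $V_i$, with $V_i=+\infty$ if the problem is infeasible.

\begin{assumption}[Standard weights]\label{ass:std}
$\bar Q=\blk(Q,\dots,Q,P)$ and $\bar R=I_N\otimes R$, with $Q,P\succeq0$ and $R\succ0$.
\end{assumption}

\begin{assumption}[Penalized integrators]\label{ass:det}
$\ker(I-A)\cap\ker Q=\{0\}$.
\end{assumption}

Assumption~\ref{ass:det} says that the stage cost is positive whenever the plant rests at a steady state other than the reference.

\begin{assumption}[Convex upper level]\label{ass:cvx}
For each $x_0$, $F_u(\cdot;x_0)$ is strongly convex and $G_u(\cdot;x_0)$ is convex.
\end{assumption}

\section{A Reduction Without Nonsingularity}

In this section, we first characterize the reference subspaces that can realize prescribed inputs. We then construct such a subspace and deduce the closed-loop equivalence.

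\subsection{Lossless Blocking}

We consider references $\Theta=\Theta^0+M\Phi$, where $M$ is a blocking matrix and $\Theta^0$ is a nominal reference, such as the HMPC target. Call $M$ \emph{$h$-lossless} if, for all $C$, $b$, $x_0$, and $\Theta^0$, every $v\in E_h\cU(x_0)$ can be written as
\[
v=E_hU_L(\Theta^0+M\Phi,x_0)\quad\text{for some }\Phi .
\]
To find $\Phi$, we fix the first $h$ inputs in the lower-level QP:
\[
\mathbf{P_R}:\ \min_UF_l(U;\Theta^0,x_0)\ \text{ s.t. }\ U\in\cU(x_0),\ E_hU=v.
\]
For $v\in E_h\cU(x_0)$, this QP has a unique optimizer $U^\circ$. Its constraints are affine, so there is a multiplier $\lambda\in\R^{hm}$ with
\begin{equation}\label{eq:mult}
\bar\Gamma\Theta^0+E_h^\top\lambda\in HU^\circ+c+\mathcal N(U^\circ).
\end{equation}

\begin{proposition}[Losslessness criterion]\label{prop:crit}
For any $\bar Q\succeq0$ and $\bar R\succ0$, a matrix $M$ is $h$-lossless if and only if
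\begin{equation}\label{eq:crit}
\im E_h^\top\subseteq\im(\bar\Gamma M).
\end{equation}
More precisely, the following hold.
\begin{enumerate}
\item If $\bar\Gamma M\Phi=E_h^\top\lambda$, then $U_L(\Theta^0+M\Phi,x_0)=U^\circ$.
\item If \eqref{eq:crit} fails, there are a polytope $\cU(0)$ with the origin in its interior and a strongly convex quadratic $F_u$ such that no $\Theta\in\im M$ reproduces the first $h$ optimal inputs of \PROB{3} at $x_0=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
1) Substitute into \eqref{eq:mult} and apply \eqref{eq:kkt}. Under \eqref{eq:crit}, such a $\Phi$ always exists, so $M$ is $h$-lossless.

2) There is a vector $D$ with $D^\top\bar\Gamma M=0$ and $E_hD\ne0$. Fix $0<\varepsilon<\norm{E_hD}_\infty$ and let
\[
\cU(0):=\{tD+U'\mid |t|\le1,\ D^\top HU'=0,\ \norm{U'}_\infty\le\varepsilon\}.
\]
Up to a constant, $F_l(tD+U';M\Phi,0)$ equals
\[
\tfrac12t^2\norm{D}_H^2+\tfrac12\norm{U'}_H^2-U'^\top\bar\Gamma M\Phi .
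\]
The minimizer has $t=0$, so $\norm{E_hU_L(M\Phi,0)}_\infty\le\varepsilon$ for every $\Phi$. For $F_u=\norm{U-D}^2$ and no upper-level constraint, the optimizer of \PROB{3} is $D$, and $E_hD$ is never realized.
\end{proof}

For $h=N$ and $M=I$, condition \eqref{eq:crit} is exactly the nonsingularity assumed in~\cite{MAP}. The closed loop needs only $h=1$.

\subsection{Inversion with Delay}

Under Assumption~\ref{ass:std}, define
\[
\Gamma_0:=B^\top QZ_x+RZ_u,\quad \Gamma_i:=(A^iB)^\top QZ_x\ \ (i\ge1),
\]
and $\Gamma_i:=O$ for $i<0$. Block $(k,j)$ of $\bar\Gamma$ is $\Gamma_{j-k}$ for $j\le N-2$. In the last block column, $P$ takes the place of $Q$. Consider the auxiliary system
\begin{equation}\label{eq:aux}
\begin{aligned}
\xi_{k+1}&=A\xi_k+Bd_k,\qquad \xi_0=0,\\
y_k&:=Z_x^\top Q\xi_{k+1}+Z_u^\top Rd_k=\textstyle\sum_{i=0}^k\Gamma_{k-i}^\top d_i .
\end{aligned}
\end{equation}
For $D=[d_0;\dots;d_{N-1}]$, we have
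\begin{equation}\label{eq:GT}
\bar\Gamma^\top D=[y_0;\dots;y_{N-2};\ y_{N-1}+Z_x^\top(P-Q)\xi_N].
\end{equation}
The \emph{delay} $\nu$ is the least nonnegative integer such that $y_0=\dots=y_\nu=0$ implies $d_0=0$. We set $\nu=\infty$ if there is none. In particular, $\nu=0$ if and only if $\Gamma_0$ is nonsingular.

\begin{lemma}[Finite delay]\label{lem:delay}
Let Assumptions~\ref{ass:plant} and~\ref{ass:std} hold.
\begin{enumerate}
\item Under Assumption~\ref{ass:det}, $\nu\le n$.
\item Under Assumption~\ref{ass:det}, if $y_0=\dots=y_{j-1}=0$ and $\xi_j=0$, then $d_0=\dots=d_{j-1}=0$.
\item If Assumption~\ref{ass:det} fails, some input with $d_0\ne0$ gives $y_k=0$ for all $k$ and $\xi_k=0$ for all $k\ge n+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $W:=\blk(Q,R)$ and $z_k:=[\xi_{k+1};d_k]$. By \eqref{eq:aux},
\begin{equation}\label{eq:Sz}
y_k=Z^\top Wz_k,\qquad Sz_k=A(\xi_k-\xi_{k+1}).
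\end{equation}
Suppose that $z=[x;u]$ lies in both $\ker S=\im Z$ and $\ker(Z^\top W)$. Then $z^\top Wz=0$, so $u=0$, $Qx=0$, and $(I-A)x=0$. Under Assumption~\ref{ass:det}, this gives $z=0$. Thus $S$ is injective on $\ker(Z^\top W)$, and some matrix $\Lambda=[\Lambda_x;\Lambda_u]$ satisfies $z=\Lambda Sz$ on that subspace. Let $J:=I+\Lambda_xA\in\R^{n\times n}$. Whenever $y_k=0$, \eqref{eq:Sz} yields
\begin{equation}\label{eq:J}
z_k=\Lambda A(\xi_k-\xi_{k+1}),\qquad J\xi_{k+1}=(J-I)\xi_k,
\end{equation}
where the second identity is the upper block of the first.

1) Let $y_0=\dots=y_n=0$. Then $J\xi_1=0$. Since $J$ commutes with $J-I$,
\[
J^n\xi_{n+1}=(J-I)^n\xi_1=(-1)^n\xi_1 .
\]
Hence $\xi_{n+1}\in\ker J^{n+1}=\ker J^n$, and so $\xi_1=0$. Now \eqref{eq:J} gives $z_0=0$, and in particular $d_0=0$.

2) By \eqref{eq:J}, $J^k\xi_k=(J-I)^k\xi_0=0$ for $k\le j$. If $k<j$ and $\xi_{k+1}=0$, then $J\xi_k=\xi_k$, so $\xi_k=J^k\xi_k=0$. By backward induction, $\xi_j,\dots,\xi_0$ all vanish. Then \eqref{eq:J} gives $z_k=0$ for $k<j$.

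3) Take a nonzero $x\in\ker(I-A)\cap\ker Q$ and write $[x;0]=Z\theta$. For every input, $\theta^\top y_k=x^\top Q\xi_{k+1}=0$, so $y_k$ lies in a fixed subspace of dimension $m-1$. The conditions $y_0=\dots=y_n=0$ and $\xi_{n+1}=0$ therefore impose at most
\[
(n+1)(m-1)+n=(n+1)m-1
\]
independent linear equations on $(d_0,\dots,d_n)$. Choose a nonzero solution and extend it by zeros. Deleting its leading zero blocks gives the required input, by time invariance.
\end{proof}

If $\nu<\infty$, then $d_0$ is a linear function of $y_0,\dots,y_\nu$, say $d_0=\sum_{j=0}^\nu L_j^\top y_j$ with $L_j\in\R^{m\times m}$. Comparing the coefficients of $d_s$ gives
\begin{equation}\label{eq:L}
\sum_{j=0}^\nu\Gamma_{j-s}L_j=\begin{cases}I,&s=0,\\O,&s\ge1.\end{cases}
\end{equation}
Only the equations with $s\le\nu$ are nontrivial. They can be solved offline, and they do not involve $N$, $P$, $x_0$, or the constraints. Set $L_j:=O$ for $j\notin\{0,\dots,\nu\}$, and let $\bar L_h\in\R^{Nm\times hm}$ have $L_{j-i}$ as its block $(j,i)$. Thus
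\[
\bar L_1=[L_0;\dots;L_\nu;O;\dots;O].
\]

\subsection{Equivalence to Centralized MPC}

\begin{theorem}[Sharp realizability]\label{thm:main}
Let Assumptions~\ref{ass:plant} and~\ref{ass:std} hold.
\begin{enumerate}
\item Under Assumption~\ref{ass:det}, $\nu\le n$. If also $N\ge\nu+2$, then $\bar\Gamma\bar L_1=E_1^\top$, and $\bar L_h$ is $h$-lossless for $1\le h\le N-\nu-1$. No $h$-lossless matrix has rank below $hm$.
\item If Assumption~\ref{ass:det} fails and $N\ge n+1$, no matrix is $1$-lossless, not even $I_{Nm}$.
\item For every $n$, there is a controllable plant with $Q,P,R\succ0$ and $N=n+1$ for which no matrix is $1$-lossless.
\end{enumerate}
In particular, for $N\ge n+2$, a $1$-lossless matrix exists if and only if Assumption~\ref{ass:det} holds, and its least rank is then $m$.
\end{theorem}

\begin{proof}
1) The bound on $\nu$ is Lemma~\ref{lem:delay}-1. Since $h-1+\nu\le N-2$, the last block row of $\bar L_h$ is zero, so $P$ does not enter $\bar\Gamma\bar L_h$. Block $(k,i)$ of this product is $\sum_{j=0}^\nu\Gamma_{j-(k-i)}L_j$. By \eqref{eq:L}, it equals $I$ for $k=i$ and $O$ for $k>i$. Hence $\bar\Gamma\bar L_h=E_h^\top\Delta$, where $\Delta$ is block upper triangular with identity diagonal blocks. This proves \eqref{eq:crit}. The rank bound is immediate from \eqref{eq:crit}.

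2) Let $D$ consist of the first $N$ inputs from Lemma~\ref{lem:delay}-3. Then $\xi_N=0$, so \eqref{eq:GT} gives $\bar\Gamma^\top D=0$, while $E_1D\ne0$. Thus \eqref{eq:crit} fails for every $M$.

3) Let $e_1,\dots,e_n$ be the unit vectors of $\R^n$. Take $B=e_1$, $Ae_i=e_{i+1}$ for $i<n$, and $Ae_n=2e_1$. This plant is controllable, with $Z_x=\mathbf 1_n$ and $Z_u=-1$. Let $R=1$, $P=2Q$, and
\[
Q=e_1e_1^\top+\textstyle\sum_{i=1}^{n-1}(e_{i+1}-e_i)(e_{i+1}-e_i)^\top\succ0 .
\]
Then $QZ_x=e_1$, so $\Gamma_0=\dots=\Gamma_{n-1}=0$. For $N=n+1$, only the last column of $\bar\Gamma$ is nonzero. Its last entry is $B^\top PZ_x+RZ_u=1$. Hence $E_1^\top\notin\im\bar\Gamma$.
\end{proof}

Theorem~\ref{thm:main} leads to the following upper layer at the state $x_0$.
\begin{enumerate}
\item[(a)] Solve \PROB{3} to obtain $U^\star$.
\item[(b)] Solve \PROB{R} with $h=1$ and $v=E_1U^\star$ to obtain a multiplier $\lambda\in\R^m$.
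\item[(c)] Send $\Theta=\Theta^0+\bar L_1\lambda$ to \PROB{L}.
\end{enumerate}

\begin{corollary}[Closed-loop equivalence]\label{cor:cl}
Let Assumptions~\ref{ass:plant}--\ref{ass:det} hold, and let $N\ge\nu+2$, for which $N\ge n+2$ suffices.
\begin{enumerate}
\item Under Assumption~\ref{ass:cvx}, steps (a) and (b) are convex programs. Wherever \PROB{3} is feasible, the cascade of (a)--(c) and \PROB{L} applies the same input as \PROB{3}. The two controllers therefore have the same closed-loop trajectories, costs, and stability properties.
\item If $F_u$ and $G_u$ depend on $U$ only through its first $N-\nu-1$ inputs, then $V_1=V_3$.
\end{enumerate}
\end{corollary}

\begin{proof}
1) The optimizer $U^\star$ is unique and lies in $\cU(x_0)$, so \PROB{R} is feasible. Since $\bar\Gamma\bar L_1=E_1^\top$, Proposition~\ref{prop:crit}-1 gives $E_1U_L(\Theta,x_0)=E_1U^\star$.

2) Clearly $V_3\le V_1$. Conversely, let $U$ be feasible for \PROB{3}. By Theorem~\ref{thm:main}-1, some lower-level optimizer shares its first $N-\nu-1$ inputs with $U$. This optimizer is feasible for \PROB{1} and has the same cost.
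\end{proof}

\begin{remark}[Comparison with the nonsingular case]
Under Assumption~\ref{ass:std} with $N\ge2$, nonsingularity of $\bar\Gamma$ implies $\nu=0$, and hence Assumption~\ref{ass:det} by Lemma~\ref{lem:delay}-3. Step (c) then changes only $\theta_0$. For arbitrary weights and horizon with $\bar\Gamma$ nonsingular, $\bar\Gamma^{-1}E_1^\top$ can replace $\bar L_1$ by Proposition~\ref{prop:crit}. Thus $m$ parameters recover the closed loop in every case covered by~\cite[Cor.~1]{MAP}. The cost is one more QP of the size of \PROB{L}. Also, $\lambda$ need not be unique or continuous in $x_0$, and the unapplied lower-level inputs need not agree with $U^\star$. Neither affects the applied input.
\end{remark}

The size of the correction is controlled by the optimal value $\psi(v)$ of \PROB{R} with $h=1$, where $\psi(v)=+\infty$ if \PROB{R} is infeasible.

\begin{proposition}[Size of the reference]\label{prop:size}
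Let Assumptions~\ref{ass:plant}--\ref{ass:det} hold and $N\ge\nu+2$. If $\delta>0$ and $\psi(v')\le\beta$ whenever $\norm{v'-v}\le\delta$, then the reference in step (c) satisfies
\[
\norm{\Theta-\Theta^0}\le\norm{[L_0;\dots;L_\nu]}\,\beta/\delta .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:mult}, $U^\circ$ minimizes $F_l(U;\Theta^0,x_0)-\lambda^\top E_1U$ over $\cU(x_0)$. Hence $\psi(v')\ge\psi(v)+\lambda^\top(v'-v)$, and $\psi(v)\ge0$. For $\lambda\ne0$, the choice $v'=v+\delta\lambda/\norm\lambda$ gives $\delta\norm\lambda\le\beta$.
\end{proof}

The bound is uniform in $N$ whenever $\beta$ and $\delta$ are. Section~\ref{sec:ex} gives such a case in which the reference of \PROB{2} grows exponentially.

\section{Connections to Hierarchical and Bilevel MPC}

An HMPC upper layer typically runs slowly or sends a single setpoint. We examine each restriction in turn, and then return to \PROB{1}.

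\subsection{A Slow Upper Layer}

Suppose that the upper layer sends one signal $\theta_0,\dots,\theta_{T+N-2}$ and is then idle for $T$ steps. The lower level previews the window $\Theta_t:=[\theta_t;\dots;\theta_{t+N-1}]$, so the nominal closed loop is
\begin{equation}\label{eq:slow}
u_t=E_1U_L(\Theta_t,x_t),\quad x_{t+1}=Ax_t+Bu_t,
\end{equation}
for $0\le t<T$. Optimizing the signal embeds $T$ lower-level QPs, as in~\cite{JS1}. Their windows overlap, so Corollary~\ref{cor:cl} cannot be applied to each of them independently.

\begin{theorem}[Exact reduction over $T$ steps]\label{thm:slow}
Let Assumptions~\ref{ass:plant}--\ref{ass:det} hold and $N\ge\nu+2$. Fix $x_0$ and $T\ge1$. A sequence $u_0,\dots,u_{T-1}$, with its states $x_t$, satisfies \eqref{eq:slow} for some reference signal if and only if
\begin{equation}\label{eq:adm}
u_t\in E_1\cU(x_t)\quad(0\le t<T).
\end{equation}
These sequences form a polyhedron. For each of them, a generating signal is obtained from $T$ instances of \PROB{R}.
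\end{theorem}

\begin{proof}
Condition \eqref{eq:adm} is clearly necessary. It states that there are $U_t$ with $CU_t\le b(x_t)$ and $E_1U_t=u_t$, so it defines the projection of a polyhedron.

For sufficiency, start from any signal and process $t=T-1,\dots,0$. At step $t$, solve \PROB{R} at the state $x_t$, with $v=u_t$ and with the current window $\Theta_t$ as $\Theta^0$. Let $\lambda_t$ be its multiplier, and add $L_j\lambda_t$ to $\theta_{t+j}$ for $0\le j\le\nu$. The window $\Theta_t$ changes by $\bar L_1\lambda_t$, so it now produces $u_t$ at $x_t$.

This update also changes the windows $\Theta_{t+s}$, $s\ge1$, which have already been processed. Block $j$ of the change is $L_{j+s}\lambda_t$, and the last block is zero. Hence block $k$ of $\bar\Gamma\Theta_{t+s}$ changes by
\[
\sum_{j\ge0}\Gamma_{j-k}L_{j+s}\lambda_t=\sum_{i=0}^\nu\Gamma_{i-(k+s)}L_i\lambda_t=0 .
\]
The first equality holds because $\Gamma_{i-(k+s)}=O$ for $i<s$. The second is \eqref{eq:L}, since $k+s\ge1$. By \eqref{eq:kkt}, $U_L(\Theta_{t+s},x_{t+s})$ is unchanged. After step $t=0$, all the equations \eqref{eq:slow} hold.
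\end{proof}

Consequently, minimizing a convex cost of the trajectory \eqref{eq:slow} under convex constraints is exactly a convex program, obtained by replacing \eqref{eq:slow} with \eqref{eq:adm} and the plant equation. Any feasible nominal closed-loop trajectory of \PROB{3} satisfies \eqref{eq:adm}, so it is reproduced with one message every $T$ steps. We claim no bound on the signal that is uniform in $T$.

\subsection{Constant References}

Let $M_1:=\mathbf 1_N\otimes I_m$ be the one-block matrix of HMPC, and put $\Sigma_N:=E_1\bar\Gamma M_1\in\R^{m\times m}$.

\begin{proposition}[One setpoint]\label{prop:const}
Let Assumptions~\ref{ass:plant} and~\ref{ass:std} hold, and let $\cU(x_0)=\mathbb U^N$ for a bounded polyhedron $\mathbb U$. If $\Sigma_N$ is nonsingular, then every $v\in\mathbb U$ equals $E_1U_L(M_1\theta,x_0)$ for some $\theta$. If $A$ is Schur stable and $Q,P,R$ are fixed, then $\Sigma_N$ is nonsingular for all large $N$.
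\end{proposition}

\begin{proof}
Define $\theta(U):=\Sigma_N^{-1}E_1(HU+c)$ and $g(U):=HU+c-\bar\Gamma M_1\theta(U)$, so that $E_1g(U)=0$. Let $\Pi$ be the Euclidean projection onto $\mathcal K:=\{v\}\times\mathbb U^{N-1}$. By Brouwer's theorem, $U\mapsto\Pi(U-g(U))$ has a fixed point $U\in\mathcal K$. It satisfies $g(U)^\top(U'-U)\ge0$ for all $U'\in\mathcal K$. Since the first block of $g(U)$ is zero, this inequality holds for all $U'\in\mathbb U^N$. By \eqref{eq:grad}, $U=U_L(M_1\theta(U),x_0)$.

If $A$ is Schur stable, then $Z_x=(I-A)^{-1}BZ_u$, so $Z_u$ is nonsingular. Moreover,
\[
\Sigma_N\to\Sigma_\infty:=RZ_u+\bigl((I-A)^{-1}B\bigr)^\top QZ_x .
\]
The limit is nonsingular because $Z_u^\top\Sigma_\infty=Z_u^\top RZ_u+Z_x^\top QZ_x\succ0$.
\end{proof}

In this setting, the HMPC interface can realize the centralized feedback law. Unlike Corollary~\ref{cor:cl}, the proposition proves only existence and gives no convex program for $\theta$.

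\subsection{Exact Reduction of the Original Problem}

When $\bar\Gamma$ is singular, $V_1$, $V_2$, and $V_3$ can all differ (Section~\ref{sec:ex}). We can still solve \PROB{1} by restoring a few multipliers to \PROB{2}. Let $r:=\dim\ker\bar\Gamma^\top$, and let $\mathcal I$ index the rows of $C$ that do not vanish on $\ker\bar\Gamma^\top$. For each $\mathcal A\subseteq\mathcal I$ with $|\mathcal A|\le r$, define
\begin{align*}
\mathbf P_2^{\mathcal A}:\ \min_{\Theta,U,\,\mu\ge0}\ &F_u(U;x_0)\\
\text{s.t. }\ &G_u(U;x_0)\le0,\quad U\in\cU(x_0),\\
&C_{\mathcal A}U=b_{\mathcal A}(x_0),\quad \nabla_UF_l+C_{\mathcal A}^\top\mu=0,
\end{align*}
with infimum $V_2^{\mathcal A}$. Each problem is convex under Assumption~\ref{ass:cvx}. If $\bar\Gamma$ is nonsingular, the family consists of \PROB{2} alone, and item~1 below recovers~\cite[Thm.~1]{MAP}.

\begin{theorem}[Reduction for any rank]\label{thm:union}
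Let Assumption~\ref{ass:plant} hold, and fix $x_0$ and $N\ge1$.
\begin{enumerate}
\item Every pair $(\Theta,U)$ feasible for some $\mathbf P_2^{\mathcal A}$ is feasible for \PROB{1}. Every input feasible for \PROB{1} is feasible for some $\mathbf P_2^{\mathcal A}$. Hence $V_1=\min_{\mathcal A}V_2^{\mathcal A}$.
\item Under Assumptions~\ref{ass:std} and~\ref{ass:det}, $r\le n$. If the lower-level constraints consist of $n_c$ inequalities on each $(x_k,u_k)$ and $n_f$ inequalities on $x_N$, the family has at most $((n+1)n_c+n_f+1)^n$ members.
\item Under Assumptions~\ref{ass:std} and~\ref{ass:det}, if the lower-level constraints fix $x_N$, then every $U\in\cU(x_0)$ equals $U_L(\Theta,x_0)$ for some $\Theta$. Hence $V_1=V_3$.
\end{enumerate}
\end{theorem}

\begin{proof}
The argument combines Carath\'eodory's theorem with Lemma~\ref{lem:delay}; see Appendix~\ref{app:union}.
\end{proof}

Unless $\mathrm P=\mathrm{NP}$, the family cannot in general be replaced by one convex QP constructed in polynomial time.

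\begin{proposition}[Hardness]\label{prop:hard}
Deciding feasibility of \PROB{1} for rational data is NP-hard, for any fixed $N$ and also for $N=n+2$. This holds even with $B=Q=P=R=I$, diagonal $A$, time-invariant input constraints at the lower level, and affine $G_u$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}

Both examples are solved by hand. They use $Q=P=I$, $R=1$, $\Theta^0=0$, and no upper-level constraints. In both, $\theta$ is the steady position and $Z_u=0$.

\subsection{A Singular Case}

Take the double integrator $p_{k+1}=p_k+w_k$, $w_{k+1}=w_k+u_k$. Here $\Gamma_i=i$ for $i\ge0$, so $\nu=1$ and we may take $L_0=0$, $L_1=1$. Let $N=3$, $|u_k|\le1$, and $[p_0;w_0]=[0;5]$. The upper level seeks to hold the velocity:
\[
F_u=\tfrac12\textstyle\sum_{k=0}^2\bigl((w_{k+1}-5)^2+u_k^2\bigr).
\]
Thus \PROB{3} has $U^\star=0$ and $V_3=0$. The lower-level gradient is
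\[
\nabla_UF_l=\mat{9&4&1\\4&4&1\\1&1&2}U+\mat{55\\25\\5}-\mat{0&1&2\\0&0&1\\0&0&0}\Theta .
\]
\begin{itemize}
\item The last entry is at least $1$ on the input box, so \PROB{2} is infeasible.
\item The lower-level optimizers are exactly the points of the box with $u_2=-1$. Hence \PROB{1} has $U=[1/8;1/4;-1]$ and $V_1=13/16$, and its first input differs from that of \PROB{3}.
\item With $v=0$, \PROB{R} has $U^\circ=[0;-1;-1]$ and gradient $[50;20;2]$, so we may take $\lambda=50$. The reference $\Theta=[0;50;0]$ makes \PROB{L} apply the centralized input $u_0=0$.
\end{itemize}

\subsection{A Nonsingular Case with Large References}

Take the sampled triple integrator
\[
A=\mat{1&1&1/2\\0&1&1\\0&0&1},\quad B=\mat{1/6\\1/2\\1},\quad x_0=\mat{0\\1\\0},
\]
with no constraints and $F_u=\norm U^2$. Then $U^\star=0$ and $x_k=[k;1;0]$. Since $\Gamma_0=1/6$, the matrix $\bar\Gamma$ is nonsingular, and \PROB{1} and \PROB{2} have the same unique optimal reference.

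Put $\omega_i:=\theta_{N-1-i}-(N-i)$. Using $A^iB=[(3i^2+3i+1)/6;\ i+1/2;\ 1]$, the equation $\nabla_UF_l=0$ becomes
\[
\textstyle\sum_{i=0}^s(3i^2+3i+1)\,\omega_{s-i}=3(s+1)^2\quad(0\le s<N).
\]
The sequences $3i^2+3i+1$ and $(s+1)^2$ have generating functions $(1+4\zeta+\zeta^2)/(1-\zeta)^3$ and $(1+\zeta)/(1-\zeta)^3$. The $\omega_i$ are therefore the coefficients of $3(1+\zeta)/(1+4\zeta+\zeta^2)$, that is,
\[
\omega_0=3,\quad\omega_1=-9,\quad\omega_{i+1}=-4\omega_i-\omega_{i-1}.
\]
By induction, $|\omega_{i+1}|\ge3|\omega_i|$. The reference of \PROB{2} thus satisfies $|\theta_0-1|\ge3^N$, which exceeds $10^{14}$ for $N=30$. The growth comes from the sampling zero $-2-\sqrt3$~\cite{AHS}.

In contrast, after any first input with $|v'|\le1$, three more inputs of uniformly bounded size bring the plant to the origin. Hence $\psi(v')\le\beta$ for a constant $\beta$ and all $N\ge4$. By Proposition~\ref{prop:size} with $L_0=6$, steps (a)--(c) produce the same applied input with $\norm\Theta\le6\beta$.

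\section{Conclusions}

For standard weights and $N\ge n+2$, unconstrained steady-state references can reproduce the centralized feedback law under all affine lower-level constraints exactly when the state weight penalizes the integrator directions of the plant. In that case, $m$ reference parameters suffice, and they are the multipliers of one QP. The same construction reproduces admissible nominal trajectories over any finite period between upper-level updates.

Under these conditions, singularity of $\bar\Gamma$ restricts only the last $n+1$ predicted inputs. This can make the original bilevel problem NP-hard, but it does not limit the closed-loop behavior that the architecture can achieve. Hard bounds on the references, and disturbances between upper-level updates, remain to be studied.

\begin{thebibliography}{99}
\bibitem{Scattolini} R.~Scattolini, ``Architectures for distributed and hierarchical model predictive control -- a review,'' \emph{J. Process Control}, vol.~19, no.~5, 2009.
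\bibitem{JS1} M.~Z. Jamaludin and C.~L.~E. Swartz, ``Dynamic real-time optimization with closed-loop prediction,'' \emph{AIChE J.}, vol.~63, no.~9, 2017.
\bibitem{JS2} M.~Z. Jamaludin and C.~L.~E. Swartz, ``Approximation of closed-loop prediction for dynamic real-time optimization calculations,'' \emph{Comput. Chem. Eng.}, vol.~103, 2017.
\bibitem{MAP} R.~Moriyasu, C.~Amo Alonso, and M.~Pavone, ``Bilevel MPC for linear systems: A tractable reduction and continuous connection to hierarchical MPC,'' in \emph{IEEE Conf. Decision and Control}, 2026, arXiv:2603.29265.
\bibitem{MAP2} R.~Moriyasu, C.~Amo Alonso, and M.~Pavone, ``Bilevel MPC for linear systems,'' extended version of arXiv:2603.29265, 2026.
\bibitem{Arnstrom} D.~Arnstr\"om, ``Reference condensation for model predictive control with preview,'' arXiv:2604.17098, 2026.
\bibitem{SKM} A.~Srikanthan, V.~Kumar, and N.~Matni, ``Augmented Lagrangian methods as layered control architectures,'' arXiv:2311.06404, 2023.
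\bibitem{GZ} S.~Gros and M.~Zanon, ``Towards safe reinforcement learning using NMPC and policy gradients: Part I -- Stochastic case,'' arXiv:1906.04057, 2019.
\bibitem{SM} M.~K. Sain and J.~L. Massey, ``Invertibility of linear time-invariant dynamical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~14, no.~2, 1969.
\bibitem{Deng} X.~Deng, ``Complexity issues in bilevel linear programming,'' in \emph{Multilevel Optimization: Algorithms and Applications}. Kluwer, 1998.
\bibitem{KP} S.~S. Ketkov and O.~A. Prokopyev, ``On the complexity of bilevel linear and quadratic programs in fixed dimensions,'' preprint, 2025.
\bibitem{AHS} K.~J. \AA str\"om, P.~Hagander, and J.~Sternby, ``Zeros of sampled systems,'' \emph{Automatica}, vol.~20, no.~1, 1984.
\bibitem{Karp} R.~M. Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}. Plenum, 1972.
\end{thebibliography}

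\appendices

\section{Proof of Theorem~\ref{thm:union}}\label{app:union}

1) A feasible point of $\mathbf P_2^{\mathcal A}$ has $C_{\mathcal A}^\top\mu\in\mathcal N(U)$, so it is feasible for \PROB{1} by \eqref{eq:kkt}.

Conversely, let $(\Theta,U)$ be feasible for \PROB{1}, and let $Y$ be a basis matrix of $\ker\bar\Gamma^\top$. Multiplying \eqref{eq:kkt} by $Y^\top$ shows that $-Y^\top(HU+c)\in\R^r$ is a nonnegative combination of the vectors $Y^\top C_i^\top$ with $i\in\mathcal I$ active at $U$. By Carath\'eodory's theorem for cones, at most $r$ of them are needed. Let $\mathcal A$ be their index set and $\mu\ge0$ their coefficients. Then $HU+c+C_{\mathcal A}^\top\mu$ is orthogonal to $\ker\bar\Gamma^\top$, so it equals $\bar\Gamma\Theta'$ for some $\Theta'$. The point $(\Theta',U,\mu)$ is feasible for $\mathbf P_2^{\mathcal A}$. Since $F_u$ does not depend on the reference, the formula for $V_1$ follows.

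2) We show that the linear map $D\mapsto\xi_N-\xi_{N-1}\in\R^n$ is injective on $\ker\bar\Gamma^\top$. Let $\bar\Gamma^\top D=0$ and $\xi_N=\xi_{N-1}$. By \eqref{eq:Sz}, $[\xi_N;d_{N-1}]=Z\theta$ for some $\theta$. Multiplying the last block of \eqref{eq:GT} by $\theta^\top$ gives
\[
\norm{\xi_N}_P^2+\norm{d_{N-1}}_R^2=0 .
\]
Thus $d_{N-1}=0$, which settles the case $N=1$. For $N\ge2$, we have $Z\theta=[\xi_{N-1};0]$. Hence $(I-A)\xi_{N-1}=0$ and $\norm{\xi_{N-1}}_Q^2=\theta^\top y_{N-2}=0$. Assumption~\ref{ass:det} gives $\xi_{N-1}=0$, and Lemma~\ref{lem:delay}-2 with $j=N-1$ gives $D=0$. Therefore $r\le n$.

Next, every $D\in\ker\bar\Gamma^\top$ has $y_0=\dots=y_{N-2}=0$. Applying the definition of $\nu$ repeatedly, with time invariance, gives $d_k=0$ for $k\le N-\nu-2$. A constraint on $(x_k,u_k)$ involves only $u_0,\dots,u_k$, so it can belong to $\mathcal I$ only if $k\ge N-\nu-1$. Thus $|\mathcal I|\le(n+1)n_c+n_f$. The number of subsets of $\mathcal I$ with at most $r$ elements is at most $(|\mathcal I|+1)^r$.

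3) Let $B_N$ be the last block row of $\bar B$, so that $B_ND=\xi_N$. By \eqref{eq:GT} and Lemma~\ref{lem:delay}-2 with $j=N$, we have $\ker\bar\Gamma^\top\cap\ker B_N=\{0\}$. Equivalently, $\im\bar\Gamma+\im B_N^\top=\R^{Nm}$. Given $U\in\cU(x_0)$, write $HU+c=\bar\Gamma\Theta+B_N^\top\eta$. For this $\Theta$, the gradient at $U$ is $B_N^\top\eta$. Since $x_N$ is fixed, it is orthogonal to $U'-U$ for all $U'\in\cU(x_0)$. Hence $U=U_L(\Theta,x_0)$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

The partition problem asks whether a given $a\in\mathbb Z^l$ satisfies $a^\top\alpha=0$ for some $\alpha\in\{-1,1\}^l$. It is NP-complete~\cite{Karp}.

Let $n=m=2l$, $A=\blk(O,2I_l)$, $B=Q=P=R=I$, and $x_0=0$. Write $u_k=[\alpha_k;\sigma_k]$ with $\alpha_k,\sigma_k\in\R^l$. At each stage, the lower level imposes
\[
-\sigma_k\le\alpha_k\le\sigma_k\le\mathbf 1_l .
\]
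The upper level imposes $u_k=0$ for $k<N-1$, together with $\sigma_{N-1}=\mathbf 1_l$ and $a^\top\alpha_{N-1}=0$.

We may take $Z_x=\blk(I_l,-I_l)$ and $Z_u=I$. Split $d_k=[d_k';d_k'']$ and $\xi_k=[\xi_k';\xi_k'']$ in the same way as $u_k$. Then \eqref{eq:aux} gives $y_k=[2d_k';-2\xi_k'']$. By \eqref{eq:GT}, $\bar\Gamma^\top D=0$ if and only if all entries of $D$ other than $d_{N-1}''$ vanish. Hence $\im\bar\Gamma=\im E^\top$, where $E$ selects all coordinates of $U$ except $\sigma_{N-1}$.

By \eqref{eq:kkt}, a point $U\in\cU(0)$ is a lower-level optimizer for some $\Theta$ if and only if $HU+\mathcal N(U)$ meets $\im E^\top$. This is the optimality condition for minimizing $F_l(\cdot;0,0)$ over $\cU(0)$ with $EU$ fixed. When $u_k=0$ for $k<N-1$, that cost is $\norm{\alpha_{N-1}}^2+\norm{\sigma_{N-1}}^2$. The condition therefore reads $\sigma_{N-1}=|\alpha_{N-1}|$, entrywise.

Thus \PROB{1} is feasible exactly when the partition instance has a solution. The construction takes polynomial time for fixed $N$ and for $N=n+2$. \hfill$\square$

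\end{document}
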